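# An asymptotic $\frac{10}{11}$-approximation algorithm for metric Max TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic polynomial algorithm for undirected Max TSP with metric weights whose performance guarantee is $\frac{10}{11}-O(n^{-1/3})$ on graphs with $n$ vertices. The best guarantee we know of in the literature is $\frac78$. The algorithm starts from a maximum weight triangle-free cycle cover, computed by a recent algorithm of Mömke. With the approximation scheme of Bosch-Calvo, Grandoni, Kobayashi and Noguchi in its place, the guarantee is $\frac{10}{11}-\varepsilon$ for every fixed $\varepsilon>0$.

**Keywords:** Approximation algorithms, maximum traveling salesman problem, triangle-free 2-matchings.

## 1 Introduction

An instance of metric Max TSP is a complete undirected graph $G=(V,E)$ on $n$ vertices, with nonnegative rational weights $w$ that obey the triangle inequality. The task is to find a *tour* (Hamiltonian cycle) of the largest possible weight, $opt$. The problem has no approximation scheme unless P = NP, even if all weights are 1 or 2 [12].

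Kostochka and Serdyukov [8] obtained the ratio $\frac56$. Hassin and Rubinstein [7] raised it to $\frac78-O(n^{-1/2})$ with a randomized algorithm. Chen and Nagoya [3] derandomized that algorithm, and Kowalik and Mucha [9] removed the lower order term. Without the triangle inequality, the ratio $\frac45$ was obtained by Dudycz, Marcinkowski, Paluch and Rybicki [4].

A *cycle cover* is a set of vertex-disjoint cycles that cover $V$. It is *triangle-free* if each cycle has at least four vertices. Our main result, Theorem 1, turns any triangle-free cycle cover $\mathcal C$ of a metric instance into a tour of weight at least
$$\tfrac7{11}w(\mathcal C)+\left(\tfrac3{11}-O(n^{-1/3})\right)opt .$$
To obtain $\mathcal C$ we may use either of two deterministic algorithms from recent preprints. The first yields the guarantee $\frac{10}{11}-O(n^{-1/3})$ and the second yields $\frac{10}{11}-\varepsilon$.

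**(A)** (Mömke [10, Corollary 2].) A triangle-free cycle cover of maximum weight can be computed in polynomial time.

**(B)** (Bosch-Calvo, Grandoni, Kobayashi and Noguchi [1, Theorem 1].) For every fixed $\varepsilon>0$, the maximum weight of a triangle-free subgraph with all degrees at most 2 can be attained within a factor $1-\varepsilon$ in polynomial time.

Section 2 recalls the algorithm of [7] and adapts its last step. Sections 3–5 develop the remaining steps, crediting the earlier ideas on which each one rests. Section 6 puts them together.

Throughout, $n\ge 6$ and $w(v,v)=0$. Multisets of edges are identified with their incidence vectors, and $w$ is extended linearly. A *subtour* is a set of vertex-disjoint paths that cover $V$. In a subgraph with degrees at most 2, a vertex of degree $d$ carries $2-d$ *ends*. Put
$$f(v)=\frac1n\sum_{u\in V}w(u,v),\qquad U=\sum_{v\in V}f(v).$$
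A uniformly random tour has expected weight $nU/(n-1)$, so $U\le opt$. The triangle inequality gives
$$w(u,v)\le f(u)+f(v).\tag{1}$$
In particular, a multigraph with degrees at most $\Delta$ weighs at most $\Delta U$.

## 2 The algorithm of Hassin and Rubinstein

The algorithm of [7] follows Serdyukov [13] in taking a maximum cycle cover and a maximum matching, and handing one edge of every cycle over to the matching. This produces two subtours. The first is completed as in [8], and the second by matching its ends at random. By the triangle inequality, the random edges recover part of the weight that is missing from the subtour.

We will build one subtour and color its ends red and blue. On average, the blue ends will be spread evenly over $V$, and there will be as many blue ends as red ones. Joining a red end at $v$ to a random blue end then earns about $f(v)$. By (1), two red ends at $u$ and $v$ recover the *whole* weight of the edge $(u,v)$.

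Here is a deterministic form of this completion. For $r,b\in\mathbb R^V$ write
$$|r|=\sum_v r_v,\qquad \langle r,b\rangle=\sum_{u,v}r_ub_v\,w(u,v).$$

**Lemma 1** *Let $P$ be a subtour in which each vertex $v$ carries $r_v$ red ends and $b_v$ blue ends; other ends may be uncolored. Let $m\ge\max\{|r|,|b|,1\}$ be an integer. Then $P$ can be completed in polynomial time to a tour of weight at least $w(P)+\langle r,b\rangle/m-O(U/\sqrt m)$.*

**Proof:** Add dummy ends, at distance zero from everything, until there are $m$ ends of each color. In each step we choose a red end and a blue end, join them if neither is a dummy, and uncolor them. A pair is *forbidden* if it consists of the two ends of one current path.

Suppose that $k$ ends of each color remain, and let $S$ be the total weight of the $k^2$ red–blue pairs. By (1), $S\le 4kU$. There are at most $k$ forbidden pairs, and their total weight is at most $2U$. Let $k_0=\lceil\sqrt m\,\rceil$ and define
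$$\varphi=(\text{weight added so far})+\frac{k-k_0}{k^2}\,S .$$

Let $k>k_0$. If one of the $k^2$ pairs is chosen uniformly, the expected weight added is $S/k^2$, and the expected new value of $S$ is $S(k-1)^2/k^2$. Hence the changes in $\varphi$ caused by the $k^2$ choices sum to zero.

No choice increases $S$, and
$$\frac{k-1-k_0}{(k-1)^2}-\frac{k-k_0}{k^2}\le\frac3{k^2}.$$
Thus a pair increases $\varphi$ by at most its weight plus $12U/k$, and the forbidden pairs contribute at most $14U$ to the sum. Some permitted pair therefore decreases $\varphi$ by at most $14U/(k^2-k)$. Choose it.

When $k$ reaches $k_0$, the added weight equals $\varphi$, and so it is at least
$$\frac{m-k_0}{m^2}\langle r,b\rangle-\frac{14U}{k_0}\ \ge\ \frac{\langle r,b\rangle}{m}-\frac{4k_0U}{m}-\frac{14U}{k_0}.$$
Join the remaining paths arbitrarily. ■

## 3 A second cycle cover

Fix a triangle-free cycle cover $\mathcal C$. We may assume that each of its 4-cycles is a heaviest 4-cycle on its vertex set. An edge is an *inner* edge of $C\in\mathcal C$ if both its vertices lie on $C$. It is an *outer* edge of $C$ if exactly one does.

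In place of the matching of [7] we use a second cover, which is forced to leave every short cycle of $\mathcal C$. The use of gadgets to obtain such a cover goes back to Paluch, Mucha and Mądry [11]; see also [4]. Our cover may use an edge twice, which keeps the gadgets simple.

**Lemma 2** *One can compute in polynomial time a loopless multigraph $\mathcal D$ on $V$, with all degrees 2, such that:*

*(a) $w(\mathcal D)\ge opt$.*

*(b) Each 5-cycle of $\mathcal C$ has at most four inner edges in $\mathcal D$.*

*(c) Each 4-cycle $C$ of $\mathcal C$ has at most three inner edges in $\mathcal D$. If it has three, they include two opposite edges of $C$.*

**Proof:** Make two copies $v',v''$ of every vertex $v$. For $u\ne v$, introduce the following edges, each of weight $w(u,v)$:

- only $u'v'$, if $u$ and $v$ lie on the same 4-cycle of $\mathcal C$;
- $u'v'$ and $u''v''$, if they lie on the same 5-cycle;
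- all four edges between their copies, otherwise.

We add a gadget for each 4-cycle $C$. Since $C$ consists of the two heaviest perfect matchings on its vertices, we can write $C=(1,2,3,4)$ with
$$s_1=w(1,2)+w(3,4)\ \ge\ s_2=w(2,3)+w(4,1)\ \ge\ s_3=w(1,3)+w(2,4).$$
Obtain $\hat w$ from $w$ by subtracting $s_1-s_2$ from $w(1,2)$, and let $d=(s_2-s_3)/2$.

If $d$ is added to both diagonals, all three perfect matchings get the same $\hat w$-weight. The weight functions on $K_4$ with this property form a four-dimensional space, so they are exactly those of the form $a_u+a_v$. Hence there are numbers $a_1,\dots,a_4$ such that $\hat w(u,v)=a_u+a_v$ on the edges of $C$, and $\hat w(u,v)=a_u+a_v-d$ on the diagonals.

The gadget has two new vertices $z_0,z_1$, joined by an edge of weight 0. For $v\in\{1,2,3,4\}$, join $z_i$ to $v''$ with weight $a_v$ if $v\equiv i\pmod 2$, and with weight $a_v-d$ otherwise. The better way of matching $\{z_0,z_1\}$ to $\{u'',v''\}$ has weight exactly $\hat w(u,v)\le w(u,v)$. We regard either way as representing the edge $(u,v)$.

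A perfect matching of the resulting graph represents a multigraph $\mathcal D$ with all degrees 2 and with at least the same weight. On a 5-cycle, each of the two sets of copies yields at most two inner edges. On a 4-cycle, the first copies yield at most two and the gadget at most one. If the first copies yield two, replace them by $(1,2),(3,4)$; this loses no weight. Thus (b) and (c) hold.

We take a perfect matching of maximum weight. For (a), it remains to construct one of weight at least $opt$. The inner edges that an optimal tour has on a 4-cycle or 5-cycle form disjoint paths. On a 5-cycle, split them into two matchings, one for each set of copies. On a 4-cycle there are three cases.

- If they form a matching, use the first copies.
- If they are two adjacent edges, use the gadget for one that differs from $(1,2)$, and the first copies for the other.
- If they form a path of three edges, use the gadget for the middle edge. Replace the other two edges by $(1,2),(3,4)$ on the first copies, which loses no weight. The gadget loses weight only if the middle edge is $(1,2)$. It then loses $s_1-s_2$, while the replacement gains at least $s_1-s_2$.

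In each unused gadget, match $z_0$ to $z_1$. The remaining edges of the tour can be placed on the remaining copies. ■

Call a 4-cycle of $\mathcal C$ a *leaf* if it has three inner edges in $\mathcal D$. Call all other cycles of $\mathcal C$ *roots*. A cycle $C$ with $i$ inner edges in $\mathcal D$ is met by $2|C|-i$ edges of $\mathcal D$, and $i\le|C|$. Together with Lemma 2, this shows that
$$\text{every root is met by at least six edges of }\mathcal D.\tag{2}$$
A leaf has exactly two outer edges in $\mathcal D$. By (c) they meet it at two different vertices, its *terminals*. Fix an arbitrary edge $e_C$ of each leaf $C$.

**Lemma 3** *Let $C$ be a leaf with terminals $p,q$, and let $I$ be its inner edges in $\mathcal D$. The multigraph $7C+2I-e_C$ splits into eleven Hamiltonian paths on the vertices of $C$. Three of them have an end at $p$, and three others have an end at $q$.*

**Proof:** Take $C-e_C$ as one path. This leaves $6C+2I$.

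If $I$ has no parallel edges, it is a path from $p$ to $q$. Take two copies of $I$, and two copies of $C-e$ for each $e\in C$. Assign to $p$ one copy of $I$ and both copies of $C-e$, where $e$ is an edge of $C$ that meets $p$ but not $q$. Do the same for $q$.

Otherwise we may label the vertices so that $C=(1,2,3,4)$ and $I=\{(1,2),(1,2),(3,4)\}$. The terminals are 3 and 4. Take two copies of $C-(3,4)$, four of $C-(2,3)$, and four of $C-(4,1)$. ■

## 4 Building a subtour

We will cut the roots into paths and join some of these paths in pairs by edges of $\mathcal D$. Each leaf will be opened and attached by at most one edge. Attaching the cycles of a triangle-free cover by single edges is an idea of Papadimitriou and Yannakakis [12]. Here the choices are governed by two auxiliary matchings.

Orient each root, and let $v^-$ and $v^+$ be the predecessor and successor of a root vertex $v$. Apart from the inner edges of leaves, $\mathcal D$ consists of three parts:

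- $\mathcal D_1$, the edges between two root vertices;
- $\mathcal D_2$, the edges between a root vertex and a leaf;
- $\mathcal D_3$, the edges between two different leaves.

Let $j(v)\in\{0,1,2\}$ be the number of edges of $\mathcal D_2$ at a root vertex $v$.

The multigraph $G_1$ contains the root vertices and the edges of $\mathcal D_1$. For every edge of $\mathcal D_2$ with root vertex $v$, it also contains a new edge $(v^-,v)$, the *token* of that edge. Tokens and edges of $\mathcal D_1$ are called *main* edges. A root vertex $u$ meets $2+j(u^+)$ of them. Finally, for every root $C$ the graph $G_1$ has $|C|-1$ *spare* vertices, each adjacent to all vertices of $C$.

Define a vector $x^1$ by giving every main edge the value $\frac2{11}$. At each root vertex $u$, divide the amount $\frac{7-2j(u^+)}{11}$ equally among the edges to spare vertices. The values at $u$ then sum to 1.

The multigraph $G_2$ has one vertex for each leaf and one for each root vertex. Its edges are $\mathcal D_2\cup\mathcal D_3$. Define $x^2$ to be $\frac3{11}$ on $\mathcal D_3$, and $\frac5{8+4j(v)}$ on an edge of $\mathcal D_2$ with root vertex $v$.

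**Lemma 4** *For $i=1,2$, the vector $x^i$ is a convex combination of matchings of $G_i$.*

**Proof:** We use Edmonds' description of the $b$-matching polytope [5]. Give the vertices integer capacities $\kappa$, and let $x\ge0$ respect them. Then $x$ is a convex combination of nonnegative integer vectors that respect them if and only if
$$\sigma(A):=\kappa(A)-2x(E[A])\ge1$$
for every vertex set $A$ with $\kappa(A)$ odd. Here $E[A]$ is the set of edges inside $A$. Note that $\sigma(A)$ is the unused capacity in $A$ plus the value of the edges that leave $A$.

The components of $G_2$ are paths and cycles, and all values of $x^2$ are at most $\frac12$. This settles the bipartite components. A root vertex on a cycle of $G_2$ has $j(v)=2$, so all values on a cycle are at most $\frac13$. An odd cycle of length $k$ therefore has total value at most $k/3\le(k-1)/2$, as required.

In $G_1$, merge the spare vertices of each root $C$ into one *hub* of capacity $|C|-1$. All other capacities are 1. It suffices to verify Edmonds' conditions in this graph, because the edges chosen at a hub can then be assigned to distinct spare vertices uniformly at random.

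The edge from $u$ to its hub has value $\frac7{11}$, $\frac5{11}$ or $\frac3{11}$, the last only if $j(u^+)=2$. The unused capacity of the hub of $C$ is
$$\tfrac2{11}\sum_{u\in C}\bigl(2+j(u^+)\bigr)-1\ \ge\ \tfrac5{11}.$$

Let $\kappa(A)$ be odd. Mark every hub in $A$, and every root vertex whose edge to its hub has exactly one end in $A$. The number of marks has the parity of $\kappa(A)$. A marked hub contributes its unused capacity to $\sigma(A)$, and a marked vertex contributes the value of its hub edge.

Suppose there are at least three marks. Their contributions total at least 1, unless there are exactly three and each is a vertex $u$ with $j(u^+)=2$. In that case $A$ consists of these three vertices. Since roots have at least four vertices, one of the three has $u^+\notin A$. Its two tokens $(u,u^+)$ leave $A$, and $\sigma(A)\ge\frac9{11}+\frac4{11}$.

Suppose there is one mark. If it is a root vertex, then $A$ is that vertex and $\sigma(A)=1$. Otherwise $A$ is a root together with its hub. Then $\sigma(A)=\frac4{11}k-1$, where $k$ is the number of main edges that meet this root. By (2), $k\ge6$, so $\sigma(A)>1$. ■

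Now let $M_1$ and $M_2$ be matchings of $G_1$ and $G_2$. A root vertex $v$ is *active* if $M_1$ contains one of the two edges of $\mathcal D$ at $v$, or the token of one of them. It is *open* if a main edge of $M_1$ meets $v^-$. Form a subgraph $P$ of $G$ from:

1. the edges $(v,v^+)$, for all inactive root vertices $v$;
2. the edges of $M_1\cap\mathcal D_1$;
3. the edges of $M_2\cap\mathcal D_2$ whose root vertex is open;
4. the edges of $M_2\cap\mathcal D_3$;
5. one of the eleven paths of Lemma 3 in each leaf, chosen independently as follows.

Consider a leaf with terminals $p,q$. Let $\chi_p,\chi_q$ indicate whether its outer edges at $p,q$ are in $P$. At most one of them is. Put $\alpha_p=\frac5{22}$ if the outer edge at $p$ belongs to $\mathcal D_2$, and $\alpha_p=\frac3{11}$ if it belongs to $\mathcal D_3$. Define $\alpha_q$ in the same way.

Let $\pi$ be the uniform distribution on the eleven paths. Let $\pi_p$ and $\pi_q$ be uniform on the three paths for $p$ and for $q$. Since $\alpha_p,\alpha_q\le\frac3{11}$,
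$$\pi_0=\frac{\pi-\alpha_p\pi_p-\alpha_q\pi_q}{1-\alpha_p-\alpha_q}$$
is a distribution as well. The path of the leaf is drawn from
$$\chi_p\pi_p+\chi_q\pi_q+(1-\chi_p-\chi_q)\pi_0.\tag{3}$$

**Lemma 5** *All degrees in $P$ are at most 2. Every cycle of $P$ is a root that has a vertex not covered by $M_1$.*

**Proof:** Item 1 keeps a root intact if it has no active vertex. It cuts every other root into directed paths, and the only active vertex of such a path is its last one. Item 2 joins disjoint pairs of these paths at their last vertices, so it creates no cycle.

At this point an open vertex $v$ has degree at most 1. Indeed, if $v^-$ is active, then $(v^-,v)$ was omitted in item 1, and $v$ has at most one of $(v,v^+)$ and an edge from item 2. Otherwise $M_1$ contains a token $(v^-,v)$, and $v$ has neither $(v,v^+)$ nor an edge from item 2.

Since $M_2$ is a matching, items 3 and 4 add at most one edge at each open vertex and at most one at each leaf. The edge at a leaf meets an end of its path. Hence the degrees stay at most 2, and no cycle passes through a leaf.

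Finally, no main edge of $M_1$ meets an intact root $C$, and its $|C|-1$ spare vertices cannot cover all of its vertices. ■

To color the ends of $P$, define the nonnegative edge vector
$$g=\tfrac1{11}\mathcal D-\tfrac1{22}\mathcal D_2-\tfrac1{11}\mathcal D_3+\tfrac1{11}\sum_{\text{leaves }C}e_C .$$
Let $r^*_v$ be the degree of $v$ in $g$, let $b^*_v=\frac2{11}$, and put $\mu=\frac{2n}{11}$. The number of leaves is $\frac12|\mathcal D_2|+|\mathcal D_3|$. Hence the entries of $g$ sum to $\frac n{11}$, and
$$|r^*|=|b^*|=\mu.\tag{4}$$
Independently color each end at $v$ red with probability $r^*_v/(r^*_v+b^*_v)$, and blue otherwise. Let $r_v$ and $b_v$ count the red and blue ends at $v$.

Write $y(M_1,M_2)$ for the expectation of the vector $(P,r,b)$ over the choices of paths and colors. It is given by the following formulas.

- The indicators of "active" and "open" are sums of at most four coordinates of $M_1$.
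- Each $\chi_p$ is a coordinate of $M_2$, possibly multiplied by an indicator of "open".
- The expected path of a leaf is given by (3).
- The expectations of $r_v$ and $b_v$ are fixed multiples of 2 minus the expected degree of $v$.

We use the same formulas to define $y(z^1,z^2)$ for fractional vectors. Then $y$ is affine in each argument. When the other argument is fixed, with entries in $[0,1]$, this affine map is *local*: its coefficients are $O(1)$, each output depends on $O(1)$ inputs, and each input affects $O(1)$ outputs.

**Lemma 6** *We have $y(x^1,x^2)=(P^*,r^*,b^*)$, where $P^*=\frac7{11}\mathcal C+\frac3{11}\mathcal D-g$. Moreover,*
$$w(P^*)+\frac{\langle r^*,b^*\rangle}{\mu}\ \ge\ \tfrac7{11}w(\mathcal C)+\tfrac3{11}w(\mathcal D).$$

**Proof:** At $(x^1,x^2)$, the indicator of "$v$ is active" has value $\frac4{11}$, and that of "$v$ is open" has value $\frac{4+2j(v)}{11}$. Thus items 1–4 contribute $\frac7{11}$ on the edges of roots, $\frac2{11}$ on $\mathcal D_1$, $\frac5{22}$ on $\mathcal D_2$, and $\frac3{11}$ on $\mathcal D_3$.

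In particular $\chi_p=\alpha_p$ at every terminal, so (3) equals $\pi$. By Lemma 3, a leaf contributes $\frac1{11}(7C+2I-e_C)$. The total is
$$\tfrac7{11}\mathcal C+\tfrac2{11}\mathcal D+\tfrac1{22}\mathcal D_2+\tfrac1{11}\mathcal D_3-\tfrac1{11}\sum_{\text{leaves }C}e_C=P^*.$$
The degree of $v$ in $P^*$ is $\frac{20}{11}-r^*_v$. This leaves $r^*_v+b^*_v$ ends, which the coloring splits as claimed. Finally, by (1),
$$\frac{\langle r^*,b^*\rangle}{\mu}=\sum_v r^*_vf(v)=\sum_{e=(u,v)}g_e\bigl(f(u)+f(v)\bigr)\ \ge\ w(g).\qquad■$$

## 5 Rounding the matchings

The quantity $\langle r,b\rangle$ is quadratic, so matchings with the right expectations are not enough. We also have to limit the correlations. Let $\gamma=1/\lceil n^{1/3}\rceil$ and define
$$\Psi(P,r,b)=w(P)+\frac{\langle r,b\rangle}{\mu}-\frac U\gamma\cdot\frac{(|r|-\mu)^2+(|b|-\mu)^2}{\mu^2}.$$

Let $Y=(P,r,b)$ be a random vector. Suppose that in the covariance matrix of $(r,b)$, the absolute values in every row sum to at most $\theta$. By (1), $\mathbb E\langle r,b\rangle$ differs from $\langle\mathbb Er,\mathbb Eb\rangle$ by at most $2\theta U$. The variances of $|r|$ and $|b|$ are at most $n\theta$. Therefore
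$$\mathbb E\,\Psi(Y)\ \ge\ \Psi(\mathbb EY)-O\!\left(\frac{\theta U}{\gamma n}\right).\tag{5}$$

The next lemma merges matchings along short alternating paths. It is a variant of the rounding method of Chekuri, Vondrák and Zenklusen [2], and we prove the form that we need.

**Lemma 7** *Let $x$ be a convex combination of matchings of $G_1$ or of $G_2$. Let $\Phi(z)=\Psi(L(z))-c(z)$, where $L$ is a local affine map and $c$ is an affine function. One can find in deterministic polynomial time a matching $M$ with*
$$\Phi(M)\ge\Phi((1-\gamma)x)-O(\gamma U).$$

**Proof:** Write $x=\sum_{i=1}^k\lambda_iN_i$, with matchings $N_i$ and positive coefficients that sum to 1. This takes polynomial time [6]. Before step $i$ we hold a matching $M$ and the vector
$$X=\Lambda M+(1-\gamma)\sum_{h\ge i}\lambda_hN_h,\qquad\text{where }\Lambda=\sum_{h<i}\lambda_h .$$
Initially $M=\emptyset$ and $X=(1-\gamma)x$. After the last step, $X=M$.

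We first describe a random step. Obtain $N'$ from $N_i$ by discarding each edge independently with probability $\gamma$. In each component of the symmetric difference $M\triangle N'$, independently and with probability $\lambda_i/(\Lambda+\lambda_i)$, replace the edges of $M$ by those of $N'$. This gives a matching $M'$ and a new vector $X'$, with
$$X'-X=\lambda_i\bigl(N'-(1-\gamma)N_i\bigr)+\bigl((\Lambda+\lambda_i)M'-\Lambda M-\lambda_iN'\bigr).$$

The first term has mean zero and independent coordinates, each of variance at most $\lambda_i^2$. Given $N'$, the second term has mean zero, so the two terms are uncorrelated. The conditional covariance of two coordinates of the second term is $\pm\Lambda\lambda_i$ if the two edges lie in one component of $M\triangle N'$, and zero otherwise.

Along a component of $M\triangle N_i$, every second edge is discarded with probability $\gamma$. An edge of $M\cap N_i$ can only form a component by itself. So the component of any given edge in $M\triangle N'$ has expected size at most $1+4/\gamma$.

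It follows that $\mathbb EX'=X$, and that the covariance matrix of $X'$ has absolute row sums $O(\lambda_i/\gamma)$. By locality the same bound holds for $L(X')$. Since $\gamma^{-3}=O(n)$, inequality (5) gives
$$\mathbb E\,\Phi(X')\ \ge\ \Phi(X)-O(\lambda_i\gamma U).$$

The method of conditional expectations finds an outcome that is at least this good. We fix first the discarded edges and then the replacements. As $\Phi$ is quadratic, only the first and second conditional moments of $X'$ are needed. By the description above, these are determined by the probabilities that given edges survive and that two given edges share a component. The latter event says that one of at most two specified paths survives, so all these probabilities are easy to compute.

Summing the losses over $i$ proves the lemma. ■

## 6 Improving the bound

The algorithm appears in Figure 1. To pay for the roots that stay intact, it uses the following affine function on the edge vectors of $G_1$, in which $\delta(v)$ is the set of edges at $v$:
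$$c(z)=\sum_{\text{roots }C}\frac{w(C)}{|C|}\sum_{v\in C}\bigl(1-z(\delta(v))\bigr).$$

```
Two_Covers
input    A complete graph with metric weights w;
         a triangle-free cycle cover C.
returns  A tour.
begin
  Step 1
    Replace each 4-cycle of C by a heaviest 4-cycle on its vertices.
    Compute D by Lemma 2, and form G1, G2, x1, x2.
  Step 2
    Find M1 by Lemma 7, applied to x1 and Ψ(y(z, (1-γ)x2)) - c(z).
    Find M2 by Lemma 7, applied to x2 and Ψ(y(M1, z)).
  Step 3
    Build P from M1 and M2. Fix the paths in the leaves and the
    colors of the ends by conditional expectations of Ψ.
  Step 4
    Delete a lightest edge from each cycle of P.
    Complete the result to a tour T by Lemma 1.
  return T.
end Two_Covers
```

Figure 1: Algorithm Two_Covers

**Theorem 1** *Given metric weights and a triangle-free cycle cover $\mathcal C$, Algorithm Two_Covers returns in deterministic polynomial time a tour $T$ with*
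$$w(T)\ \ge\ \tfrac7{11}w(\mathcal C)+\left(\tfrac3{11}-O(n^{-1/3})\right)opt .$$

**Proof:** Step 1 does not decrease $w(\mathcal C)$. Put $B=\frac7{11}w(\mathcal C)+\frac3{11}opt$. By Lemma 2(a), Lemma 6 and (4),
$$\Psi(y(x^1,x^2))\ge B .$$

Multiplying $x^1$ and $x^2$ by $1-\gamma$ changes each coordinate of $y$ by $O(\gamma)$. The edges that can occur in $P$ form a graph of bounded degree, and $\sum_{u,v}w(u,v)=nU$. Hence each of the three terms of $\Psi$ changes by $O(\gamma U)$. Also $c((1-\gamma)x^1)\le\gamma w(\mathcal C)\le2\gamma U$. The two applications of Lemma 7 in Step 2 therefore give
$$\Psi(y(M_1,M_2))-c(M_1)\ \ge\ B-O(\gamma U).$$

In Step 3, the random choices at different leaves and root vertices are independent, and each has $O(1)$ outcomes. Thus (5) applies with $\theta=O(1)$, and conditional expectations yield an outcome with
$$\Psi(P,r,b)-c(M_1)\ \ge\ B-O(\gamma U).\tag{6}$$

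By Lemma 5, the edges deleted in Step 4 weigh at most $c(M_1)$, and their deletion leaves a subtour. The new ends remain uncolored. Apply Lemma 1 with $m=\max\{|r|,|b|,\lceil\mu\rceil\}$. Since $1/\sqrt m=O(\gamma)$,
$$w(T)\ \ge\ w(P)-c(M_1)+\frac{\langle r,b\rangle}{m}-O(\gamma U).\tag{7}$$

It remains to compare $m$ with $\mu$. Let $\eta$ be the larger of $\bigl||r|-\mu\bigr|/\mu$ and $\bigl||b|-\mu\bigr|/\mu$. By (1), $\langle r,b\rangle\le4mU$. Hence
$$\frac{\langle r,b\rangle}{\mu}-\frac{\langle r,b\rangle}{m}
=\frac{\langle r,b\rangle}{m}\cdot\frac{m-\mu}{\mu}
\ \le\ 4U\left(\eta+\frac1\mu\right)
\ \le\ \frac{U\eta^2}{\gamma}+O(\gamma U),$$
where we used $4\eta\le\eta^2/\gamma+4\gamma$. The term $U\eta^2/\gamma$ is at most the quantity subtracted in the definition of $\Psi$. Combining this with (7) and (6), we get
$$w(T)\ \ge\ \Psi(P,r,b)-c(M_1)-O(\gamma U)\ \ge\ B-O(\gamma U).$$
The theorem follows, since $U\le opt$ and $\gamma\le n^{-1/3}$. ■

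**Corollary 1** *Using (A), metric Max TSP has a deterministic polynomial algorithm with performance guarantee $\frac{10}{11}-O(n^{-1/3})$. Using either (A) or (B), it has a deterministic polynomial $(\frac{10}{11}-\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$.*

**Proof:** An optimal tour is a triangle-free cycle cover. Thus (A) gives $w(\mathcal C)\ge opt$, and Theorem 1 yields the first claim.

With (B) we obtain a triangle-free subgraph with degrees at most 2 and weight at least $(1-\varepsilon)opt$. Delete its lightest edges until at most $n-4$ remain. This loses at most a fraction $4/n$ of its weight. At least four components are now paths, counting isolated vertices, and we join all the paths into one cycle. The result is a triangle-free cycle cover with $w(\mathcal C)\ge(1-\varepsilon-4/n)opt$.

With either cover, Theorem 1 gives $w(T)\ge(\frac{10}{11}-\varepsilon)opt$ once $n$ exceeds a constant that depends on $\varepsilon$. Smaller instances are solved by enumeration. ■

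## References

[1] M. Bosch-Calvo, F. Grandoni, Y. Kobayashi, and T. Noguchi, "A PTAS for weighted triangle-free 2-matching", arXiv:2603.09144 (2026).

[2] C. Chekuri, J. Vondrák, and R. Zenklusen, "Multi-budgeted matchings and matroid intersection via dependent rounding", *Proceedings of SODA* (2011), 1080–1097.

[3] Z.-Z. Chen and T. Nagoya, "Improved approximation algorithms for metric Max TSP", *Journal of Combinatorial Optimization* **13** (2007), 321–336.

[4] S. Dudycz, J. Marcinkowski, K. Paluch, and B. Rybicki, "A 4/5-approximation algorithm for the maximum traveling salesman problem", *Proceedings of IPCO* (2017); arXiv:1512.09236.

[5] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices", *Journal of Research of the National Bureau of Standards* **69B** (1965), 125–130. See also A. Schrijver, *Combinatorial Optimization*, Springer (2003), Chapter 31.

[6] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988), Section 6.5.

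[7] R. Hassin and S. Rubinstein, "A 7/8-approximation algorithm for metric Max TSP", *Information Processing Letters* **81** (2002), 247–251.

[8] A. V. Kostochka and A. I. Serdyukov, "Polynomial algorithms with the estimates 3/4 and 5/6 for the traveling salesman problem of the maximum" (in Russian), *Upravlyaemye Sistemy* **26** (1985), 55–59.

[9] Ł. Kowalik and M. Mucha, "Deterministic 7/8-approximation for the metric maximum TSP", *Theoretical Computer Science* **410** (2009), 5000–5009.

[10] T. Mömke, "Weighted triangle-free 2-matchings", arXiv:2612.28292 (2026).

[11] K. Paluch, M. Mucha, and A. Mądry, "A 7/9-approximation algorithm for the maximum traveling salesman problem", *Proceedings of APPROX, Lecture Notes in Computer Science* **5687** (2009), 298–311.

[12] C. H. Papadimitriou and M. Yannakakis, "The traveling salesman problem with distances one and two", *Mathematics of Operations Research* **18** (1993), 1–11.

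[13] A. I. Serdyukov, "An algorithm with an estimate for the traveling salesman problem of the maximum" (in Russian), *Upravlyaemye Sistemy* **25** (1984), 80–86.
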